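# On the Price of Spare Codes in Latent Action Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the identifiability of *latent action policy learning* (LAPO) extends to vector-quantized encoders and to approximate minimizers. With one more code than there are actions, a model can reconstruct every transition while its codes are statistically independent of the actions. We then determine how much is saved by making the forward model $L$-Lipschitz. Consider uniform data, $k$ actions whose effects are about $\Delta$ apart, $s\ge1$ spare codes and states of dimension $d$. The worst-case accuracy of decoding actions from codes is of order
$$\max\{1/k,\ (1+\lambda)^{-m}\},\qquad \lambda=\frac{s}{k+s}\cdot\frac L\Delta,\qquad m=\min\{s,d\},$$
up to factors depending on $m$. The upper bound is an explicit construction, and a topological argument shows that no construction does better.

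## 1 Introduction & background

LAPO [14] learns from video without action labels. An *inverse dynamics model* (IDM) compresses a transition $(x,x')$ into a code $\hat a$, from which a *forward dynamics model* (FDM) must predict $x'$ given $x$. A policy is trained to imitate the codes, and a few labeled examples then serve to fit a head that translates codes into actions. The original method and several successors [3, 17] obtain discrete codes from a vector-quantized autoencoder (VQ-VAE) [12].

The last step requires each code to keep its meaning from state to state. Lachapelle [9] proved that this holds for the exact minimizers of an entropy-regularized objective, provided the IDM is continuous. The theorem allows any number of codes $\hat k\ge k$, which matters because the number of actions $k$ is rarely known. A vector-quantized IDM is not continuous, however. Remark 1 of [9] conjectures that such an IDM can jump between codes within a connected part of the data. The theorem also leaves open what happens when the loss is small but positive.

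Later work does not settle these questions. Schur [15] uses continuity of the dynamics to turn statewise permutations into a global one, with exactly $k$ latent actions. The failures analyzed in [10, 18] concern linear models and exogenous noise, whereas our setting is noiseless. Covariate-dependent label switching is familiar from mixtures of regressions [2, 6], where it arises from sparse designs or components that meet. Here the design has full support and the true components stay apart.

**Contributions.** First, we show that vector-quantized models and approximate minimizers of the objective of [9] can be analyzed together (Section 2.3). Next, we confirm the conjecture with an example in which the codes are independent of the actions, and we characterize when identifiability survives (Section 2.4). Finally, our main result gives matching bounds on the accuracy that a Lipschitz FDM guarantees (Section 2.5). Each spare code costs one power of $1+\lambda$, until there are as many spare codes as state dimensions.

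## 2 Analysis of LAPO with spare codes

### 2.1 Data-generating process

We use the model of [9]. A state $x\in\mathcal X=[0,1]^d$ has a density $p(x)$. An action $a\in\mathcal A=\{0,\dots,k-1\}$ is drawn from $\pi(a\mid x)$, and the next state is $x'=g(x,a)\in\mathcal X'=[0,1]^{d'}$. We take $k\ge2$ and $p(a)>0$ for all $a$, and write $S_a$ for the support of $p(x\mid a)$. Norms are Euclidean unless marked otherwise. The four hypotheses of [9] are in force throughout.

**Assumption 1.** Each $g(\cdot,a)$ is continuous and each $g(x,\cdot)$ is injective. The sets $S_a$ are connected and intersect pairwise.

### 2.2 Decoding accuracy

Let $\hat{\mathcal A}=\{0,\dots,\hat k-1\}$ be the set of codes, and call $s:=\hat k-k\ge0$ the number of *spare codes*. An IDM is any Borel conditional distribution $\hat q(\hat a\mid x,x')$. Its *accuracy* is that of the best head $\sigma:\hat{\mathcal A}\to\mathcal A$:
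$$\operatorname{acc}(\hat q):=\max_\sigma\ \mathbb P(\sigma(\hat a)=a)=\sum_{c\in\hat{\mathcal A}}\max_{a_0\in\mathcal A}\mathbb P(\hat a=c,\ a=a_0).$$
The three desiderata of [9] imply accuracy one, and this is the consequence used there to argue for statistical efficiency. Accuracy does not penalize the harmless use of several codes for one action. For uniform actions it is at least $1/k$, with equality exactly when $\hat a$ and $a$ are independent.

### 2.3 Exact pairs and approximate minimizers

An FDM is a map $\hat g:\mathcal X\times\hat{\mathcal A}\to\mathcal X'$ that is continuous in $x$. It is *$L$-Lipschitz* if every $\hat g(\cdot,c)$ is. The objective of [9] is
$$\mathcal R(\hat g,\hat q)+\beta\,\mathbb E\,H(\hat q(\cdot\mid x,x')),\qquad \mathcal R(\hat g,\hat q):=\mathbb E\|x'-\hat g(x,\hat a)\|^2,\tag{1}$$
where $H$ is entropy, $\beta>0$, and $\hat q$ ranges over the class $\mathcal Q$ of IDMs continuous in $(x,x')$. Its minimum is zero.

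**Definition 1.** A pair $(\hat g,\hat q)$ is *exact* if $\mathcal R(\hat g,\hat q)=0$. An IDM is a *step encoder* if it maps $(x,g(x,a))$ deterministically to a code $f(x,a)$ that is locally constant in $x$ outside a closed null set.

Step encoders usually lie outside $\mathcal Q$. The next result shows why they matter nonetheless. All proofs are in the appendix.

**Proposition 1.**

1. *Let $(\hat g,f)$ be an exact pair with a step encoder. There are IDMs $\hat q_\eta\in\mathcal Q$, $\eta>0$, whose most likely code is almost surely $f(x,a)$. As $\eta\to0$, the objective (1) at $(\hat g,\hat q_\eta)$ tends to zero and $\operatorname{acc}(\hat q_\eta)\to\operatorname{acc}(f)$. Moreover, $f$ is realized almost surely by a VQ-VAE with a continuous pre-quantization map, zero reconstruction loss and arbitrarily small mean squared quantization error.*
2. *Suppose the FDMs $\hat g_n$ are $L$-Lipschitz and $\mathcal R(\hat g_n,\hat q_n)\to0$. Then every limit point of $\operatorname{acc}(\hat q_n)$ is the accuracy of an exact pair with an $L$-Lipschitz FDM.*

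### 2.4 Spare codes as a source of unidentifiability

Where a code is unused, its prediction is free to travel from one action to another. On arrival it can take over that action, which releases another code.

**Example 1** (One spare code). Let $x$ and $a$ be uniform and independent, and let $\hat k=k+1$. Cut $\mathcal X$ along its first coordinate into $k(k+1)$ equal slabs, numbered from zero. In slab $i$, encode action $a$ as
$$\hat a=j\bmod(k+1),\qquad\text{where } j\in\{i,\dots,i+k-1\}\text{ and } j\equiv a \pmod k.$$
For two actions, the codes are as follows.

| slab | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| code of `left` | 0 | 2 | 2 | 1 | 1 | 0 |
| code of `right` | 1 | 1 | 0 | 0 | 2 | 2 |
| unused code | 2 | 0 | 1 | 2 | 0 | 1 |

A code stays unused for a whole slab before it serves a new action. Interpolating across that slab gives a continuous FDM with zero reconstruction loss (Lemma 4). The residue of $j$ modulo $k(k+1)$ is uniform, so $a$ and $\hat a$ are independent by the Chinese remainder theorem.

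With Proposition 1, this confirms the conjecture of [9]. It also shows that no positive bound on (1) guarantees better-than-chance accuracy, although every exact minimizer has accuracy one.

Knowing $k$ does not always help, because an action that is locally absent from the data also releases a code.

**Proposition 2.** *All exact pairs have accuracy one if and only if $\hat k=k$ and $S_0=\dots=S_{k-1}$. Otherwise there is a counterexample with a step encoder.*

### 2.5 Main result

The FDM of Example 1 changes quickly with the state, so a natural remedy is to bound its Lipschitz constant by some $L$. We measure what this achieves when the data cover all states and actions evenly.

**Assumption 2** (Uniform data). The state and the action are uniform and independent.

**Assumption 3** (Separated effects). There are $\Delta>0$ and $\kappa\ge1$ with $\Delta\le\|g(x,a)-g(x,a')\|\le\kappa\Delta$ for all $x$ and all $a\ne a'$. Each $g(\cdot,a)$ is $L/2$-Lipschitz, and $L\ge18\kappa\Delta$.

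For instance, let $d=d'\ge k$ and $g(x,a)=x/2+\delta e_a$, where the $e_a$ are distinct basis vectors and $0<\delta\le1/26$. Assumption 3 then holds with $L=\kappa=1$ and $\Delta=\sqrt2\,\delta$. For any $d$, the same is true of $g(x,a)=(x/2,\delta e_a)$. The ratio $L/\Delta$ is therefore large whenever actions change the frame only slightly.

Let $\alpha$ be the infimum of the accuracy over exact pairs with an $L$-Lipschitz FDM, and put
$$\lambda:=\frac{sL}{\hat k\Delta},\qquad m:=\min\{s,d\}.$$

**Theorem 3.** *Under Assumptions 1–3, the following hold.*

1. *For every $s\ge0$,*
$$\min\Big\{\frac29,\ \frac{\lambda}{54\kappa}\Big\}\ \le\ 1-\alpha\ \le\ 3\lambda.$$
2. *If $s\ge1$, then*
$$\alpha\ \le\ (m+2)\max\Big\{\frac{128^m}{k},\ \Big(\frac{1024\,\kappa\, m^{3/2}}{\lambda}\Big)^{m}\Big\}.$$
3. *If $s\ge1$, then*
$$\alpha\ \ge\ \max\Big\{\frac1k,\ \frac12\Big(\frac{1}{576\,m^2(1+\lambda)}\Big)^{m}\Big\}.$$

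*In particular, for $s\ge1$, we have $\alpha\asymp\max\{1/k,(1+\lambda)^{-m}\}$ with constants depending only on $m$ and $\kappa$. The upper bounds on $\alpha$ are witnessed by step encoders.*

Both sides of the theorem hold for every $g$ satisfying the assumptions. By Proposition 1, they also hold for the worst accuracy among $\varepsilon$-minimizers of (1) with an $L$-Lipschitz FDM, in the limit $\varepsilon\to0$.

For bounded $\kappa$, the first statement says that a small error is guaranteed exactly when the *fraction* of spare codes is small compared with $\Delta/L$. The other two locate the fall to chance level. For fixed $1\le s\le d$, accuracy of order $1/k$ first becomes possible at
$$L/\Delta\ \asymp\ k^{1+1/s}.$$
Example 1 needs only $L\ge2\kappa\Delta k(k+1)$, so it is optimal up to a constant factor. With one spare code, additional state dimensions do not change this order. With two spare codes and $d\ge2$, the threshold drops to $k^{3/2}$.

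**Remark 1.** Assumption 2 can be relaxed to $1/B\le k\,p(x)\pi(a\mid x)\le B$. The exact pairs stay the same, and each of $\alpha$ and $1-\alpha$ changes by a factor of at most $B$.

**Remark 2.** We do not determine the best dependence of the constants on $m$, so statements 2 and 3 are most informative when $m$ is fixed and $k$ and $\lambda$ are large. Statement 1 has no such restriction. The theorem concerns what a small loss certifies, and does not predict which solution gradient descent finds.

## Appendix

We prove the two propositions first. Lemmas 4 and 5 then supply the constructions for Theorem 3, and Lemmas 6–8 supply the guarantees.

**Proof of Proposition 1.** For the first statement, let $\Delta$ be the minimum of $\|g(x,a)-g(x,a')\|$ over all $x$ and $a\ne a'$. It is positive by compactness. At any point, at most one of the functions
$$\chi_a(x,x'):=\big(1-2\|x'-g(x,a)\|/\Delta\big)_+$$
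is nonzero. Let $\mathcal J$ be the closed null set of Definition 1, let $\psi_\eta(x):=\min\{1,\operatorname{dist}(x,\mathcal J)/\eta\}$, and define
$$\hat q_\eta(c\mid x,x'):=\frac1{\hat k}+\psi_\eta(x)\sum_a\chi_a(x,x')\Big(\mathbf 1(c=f(x,a))-\frac1{\hat k}\Big).$$
This is a probability vector. It is continuous because the sum is bounded and continuous off $\mathcal J$, while $\psi_\eta$ vanishes on $\mathcal J$.

On the data, $\hat q_\eta$ mixes the point mass at $f(x,a)$, with weight $\psi_\eta(x)$, and the uniform distribution. Almost surely, this weight is positive for all $\eta$ and equals one for small $\eta$. Dominated convergence gives both limits. For the VQ-VAE, use the standard basis of $\mathbb R^{\hat k}$ as codebook and $\hat q_\eta(\cdot\mid x,x')$ as pre-quantization vector. Off $\mathcal J$, the nearest codeword is $e_{f(x,a)}$, at distance at most $1-\psi_\eta(x)$.

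For the second statement, start from a subsequence along which the accuracy converges. By Arzelà–Ascoli we may assume $\hat g_n\to\hat g$ uniformly, with $\hat g$ being $L$-Lipschitz. We may also assume that, for each $c$, the bounded functions $\hat q_n(c\mid x,g(x,a))$ converge weakly in $L^2(p(x,a))$. The limits are nonnegative and sum to one almost everywhere. They define an IDM $\hat q$, since the graphs of the maps $g(\cdot,a)$ are closed and disjoint. Uniform and weak convergence together give $\mathcal R(\hat g,\hat q)=0$. The joint law of $(\hat a,a)$ converges as well, and hence so does the accuracy. ∎

**Proof of Proposition 2.** Suppose $\hat k=k$ and all supports equal $S$, and take an exact pair. For each $a$, the function $\min_c\|\hat g(x,c)-g(x,a)\|$ is continuous and vanishes almost surely under $p(x\mid a)$, so it vanishes on $S$. At each $x\in S$, the $k$ predictions are therefore a permutation of the $k$ distinct true outcomes. The sets on which the various permutations apply are closed, disjoint and cover $S$. Since $S$ is connected, a single permutation applies everywhere, and the accuracy is one.

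For the converse, begin with $f(x,a)=a$ and $\hat g(\cdot,a)=g(\cdot,a)$, and let any spare code predict $g(\cdot,1)$. We find actions $a\ne c$ and an open ball $B$, centered in $S_a$, such that code $c$ is almost surely unused in $B$ and serves action $c$ with positive probability outside $B$.

- If the supports differ, choose $a$, $c$ and a point of $S_a\setminus S_c$. Take a ball around this point that misses $S_c$.
- If $\hat k>k$, take $a=0$, $c=1$ and a ball small enough that action $1$ has positive probability outside it. Inside the ball, encode action $1$ by the spare code $k$.

Let $\psi:\mathcal X\to[0,1]$ be continuous, zero outside $B$, and one on a smaller concentric ball $B'$. Redefine $\hat g(x,c):=(1-\psi(x))g(x,c)+\psi(x)g(x,a)$, and encode action $a$ by $c$ on $B'$. This is an exact pair with a step encoder. Two actions emit $c$ with positive probability, so the accuracy is below one. ∎

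We now turn to the constructions. A *schedule* of length $M$ is a sequence of injections $f_0,\dots,f_{M-1}:I\to I'$ between finite sets such that $f_i(a)=f_{i+1}(a')$ implies $a=a'$. In other words, an element may move only to a position that was vacant. Write $f^u:=f_i$ for $u\in[i/M,(i+1)/M)$, and $f^1:=f_{M-1}$.

**Lemma 4.** *For every schedule there are row-stochastic matrices $P(u)\in[0,1]^{I'\times I}$, $u\in[0,1]$, such that row $f^u(a)$ of $P(u)$ is $e_a$ for every $a$, and each row is $M$-Lipschitz in total variation.*

*Proof.* Fix $c\in I'$. Whenever $f_i(a)=c$, set row $c$ equal to $e_a$ on $[i/M,(i+1)/M]$. Adjacent intervals agree by the definition of a schedule. Interpolate linearly across interior gaps, which have length at least $1/M$, and extend constantly at the ends. If $c$ is never used, take any constant row. ∎

Under Assumption 3, a row-stochastic matrix $W(x)$ whose rows are $M$-Lipschitz in total variation gives an FDM
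$$\hat g(x,c):=\sum_aW(x)_{c,a}\,g(x,a),\qquad \operatorname{Lip}\hat g(\cdot,c)\le L/2+\kappa\Delta M.\tag{2}$$
Indeed, $\mathcal X'$ is convex, and changing the weights by $\tau$ in total variation moves the average by at most $\kappa\Delta\tau$. The choice $W(x)=P(x_1)$ forms an exact pair with the step encoder $f(x,a)=f^{x_1}(a)$. Under Assumption 1 alone, this FDM is still continuous and exact, which completes Example 1.

The next lemma composes $m$ schedules, each driven by its own coordinate of the state. Schedule $j$ adds, approximately, the $j$th digit of an offset to the action. The offsets seldom coincide, so each action is spread over many codes.

**Lemma 5.** *Suppose Assumptions 1–3 hold and $s\ge1$. Put $N_0:=\min\{k^{1/m},\ \lambda/(8\kappa m^{3/2})\}$. There is an exact pair with a step encoder, an $L$-Lipschitz FDM and accuracy at most $(m+2)(128/N_0)^m$.*

*Proof.* If $N_0<8$, the bound exceeds one and the true model will do. Assume $N_0\ge8$.

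*Step 1: parameters.* Set
$$b:=\min\Big\{k,\Big\lfloor\frac{s+1}{m+1}\Big\rfloor\Big\}\ge1,\qquad n:=\lceil k/b\rceil,\qquad I_j:=\{0,\dots,n+j-1\}\times\mathbb Z_b$$
for $0\le j\le m$. We view $I_j$ as $n+j$ blocks of size $b$. Either $b=k$ or $b\ge s/(4m)$. It follows that
$$|I_0|\ge k,\qquad |I_m|\le k-1+(m+1)b\le\min\{\hat k,(m+2)k\},\qquad n+m-1\le\frac kb+m\le\frac{4m\hat k}{s}.\tag{3}$$
Identify $\mathcal A$ with a subset of $I_0$, and $I_m$ with a subset of $\hat{\mathcal A}$. Put $g(\cdot,a):=g(\cdot,0)$ for $a\in I_0\setminus\mathcal A$, and let codes outside $I_m$ predict $g(\cdot,0)$.

Next, define
$$N_1:=\lfloor\min\{N_0,n^{1/m}\}\rfloor,\qquad N_2:=\lfloor\min\{N_0/N_1,b^{1/m}\}\rfloor,\qquad N:=N_1N_2.$$
Each floor loses at most a factor of two, and $(nb)^{1/m}\ge N_0$. Hence
$$N_1^m\le n,\qquad N_2^m\le b,\qquad 2\le N_0/4\le N\le N_0.$$
Write $t\in\{0,\dots,N-1\}$ as $t=v(t)N_1+r$ with $0\le r<N_1$. Let $w(t):=r$ if $v(t)$ is even and $w(t):=N_1-r$ otherwise. Then $0\le w(t)\le N_1$ and $|w(t+1)-w(t)|=1$, and the pair $(v(t),w(t))$ determines $t$.

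*Step 2: one schedule.* Fix $1\le j\le m$ and let $h:=N_1^{j-1}$. List $\{0,\dots,n+j-1\}$ by increasing residue modulo $h$, and increasingly within each residue class. Let $T_j$ send each entry to the next, cyclically. Define injections $\iota_{j,t}:I_{j-1}\to I_j$ by
$$\iota_{j,t}(y,z):=\big(T_j^{w(t)}y,\ z+v(t)N_2^{j-1}\big).$$

We pass from $\iota_{j,t}$ to $\iota_{j,t+1}$ in $n+j-1$ steps. Let $T:=T_j^{w(t+1)-w(t)}$, and let $y_*$ be the vacant block. At step $i$, move the contents of block $T^{-i}y_*$ into the vacant block $T^{-i+1}y_*$, placing them as $\iota_{j,t+1}$ prescribes. Since $T$ is a single cycle, every element moves exactly once.

Concatenate these passages and drop the final injection. This gives a schedule $f_{(j)}$ of length $M_j=(n+j-1)(N-1)$. For each input $e$ and each $u$,
$$f_{(j)}^u(e)=\iota_{j,t}(e)\quad\text{for some } t\text{ with }|(N-1)u-t|\le1.\tag{4}$$

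We also claim that there is a set $E_j$ of at most four integers such that
$$T_j^wy-y-wh\in E_j\qquad\text{for all } y\text{ and all }0\le w\le N_1.\tag{5}$$
An application of $T_j$ adds $h$, except at the last element of a class. Every class has $\ell$ or $\ell+1$ elements, where $\ell=\lfloor(n+j)/h\rfloor\ge N_1$. So at most one of $w\le N_1$ consecutive applications is exceptional. An exceptional application adds $1-(\ell-1)h$, or adds $1-\ell h$, or is the one that closes the cycle. This proves (5).

*Step 3: composition.* Let $P_j$ be given by Lemma 4 for $f_{(j)}$, and set
$$f(x,a):=f_{(m)}^{x_m}\circ\dots\circ f_{(1)}^{x_1}(a),\qquad W(x):=P_m(x_m)\cdots P_1(x_1).$$
Row $f(x,a)$ of $W(x)$ is $e_a$, so (2) gives an exact pair, and $f$ is a step encoder. Multiplying on either side by a stochastic matrix cannot increase the largest total variation distance between corresponding rows. Changing one coordinate at a time and using (3), the rows of $W$ have Lipschitz constant at most
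$$\sqrt m\,\max_jM_j\le\sqrt m\cdot\frac{4m\hat k}{s}\,N_0\le\frac{L}{2\kappa\Delta}.$$
By (2), the FDM is $L$-Lipschitz.

*Step 4: accuracy.* Fix an action $a=(y,z)$ and a code $c=(y',z')$. We count the tuples $(t_1,\dots,t_m)$ with $\iota_{m,t_m}\circ\dots\circ\iota_{1,t_1}(a)=c$. By (5), each satisfies
$$z'-z\equiv\sum_jv(t_j)N_2^{j-1}\pmod b,\qquad y'-y=\sum_jw(t_j)N_1^{j-1}+\sum_j\epsilon_j,\quad\epsilon_j\in E_j.$$
The first sum lies in $[0,b)$, so it determines all the digits $v(t_j)$. There are at most $4^m$ choices of the $\epsilon_j$. Given these, each $w(t_j)\in\{0,\dots,N_1\}$ is determined modulo $N_1$ by the preceding ones, and so has at most two possible values. There are thus at most $8^m$ tuples.

By (4), the event $f(x,a)=c$ confines $x$ to one box per tuple, of volume at most $(2/(N-1))^m\le(16/N_0)^m$. Therefore $\mathbb P(\hat a=c\mid a)\le(128/N_0)^m$. The accuracy is at most $|I_m|/k\le m+2$ times this bound. ∎

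For the guarantees, we use the fact that at most $s$ codes can be traveling at any one state. Suppose Assumptions 1–3 hold, and fix an exact pair with an $L$-Lipschitz FDM. Let $K:=3L/\Delta$, and let $\Phi(x)$ be the $\hat k\times k$ matrix with the $K$-Lipschitz entries
$$\varphi_{c,a}(x):=\big(1-2\|\hat g(x,c)-g(x,a)\|/\Delta\big)_+.$$
We write $\|\cdot\|_1$ for the sum of the absolute values of the entries. Let $D(x,y)$ count the entries that equal one in $\Phi(x)$ and zero in $\Phi(y)$, so that $D(x,y)\le\|\Phi(x)-\Phi(y)\|_1$.

**Lemma 6.**

1. *At most $s$ entries of $\Phi(x)$ lie in $(0,1)$.*
2. *We have $\sum_{c,a}\|\nabla\varphi_{c,a}\|\le sK$ almost everywhere, and $\|\Phi(x)-\Phi(y)\|_1\le sK\|x-y\|$ for all $x,y$.*
3. *For each $y$ there is a head $\sigma_y$ with $\mathbb P(\sigma_y(\hat a)\ne a\mid x)\le D(x,y)/k$ for almost every $x$.*

*Proof.* By separation, each row has at most one nonzero entry. By exactness, each column contains a one for almost every $x$, and hence for every $x$ by continuity. These ones occupy $k$ different rows. Only $s$ rows remain, which proves the first statement.

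At an interior point of differentiability where an entry equals zero or one, it has an extremum and its gradient vanishes. This gives the gradient bound. The same argument applies to the restrictions of the entries to the segment from $x$ to $y$, and integration along the segment gives the Lipschitz bound.

Finally, let $\sigma_y(c)$ be the action with $\varphi_{c,a}(y)>0$ if there is one, and arbitrary otherwise. Almost surely the emitted code satisfies $\varphi_{\hat a,a}(x)=1$, and an error requires $\varphi_{\hat a,a}(y)=0$. So at most $D(x,y)$ actions can be misread at $x$. ∎

Two geometric facts remain. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\Gamma:\mathbb R^d\to\mathcal X$ apply the normal distribution function to each coordinate. The map $\Gamma$ sends $\gamma$ to the uniform measure and is $(2\pi)^{-1/2}$-Lipschitz.

The first fact is the Maurey–Pisier inequality [13], transported to the cube. Related isoperimetric arguments are used in [16] for Lipschitz generators that switch between separated modes.

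**Lemma 7.** *If $\varphi:\mathcal X\to\mathbb R$ is Lipschitz and $x,y$ are independent and uniform, then $\mathbb E|\varphi(x)-\varphi(y)|\le\frac12\mathbb E\|\nabla\varphi(x)\|$.*

*Proof.* Let $Z,Z'\sim\gamma$ be independent. For each $\theta$, the point $Z\sin\theta+Z'\cos\theta$ and its derivative in $\theta$ are independent standard Gaussians. Integrating the derivative of $\varphi\circ\Gamma$ along this path over $[0,\pi/2]$ gives the bound $\frac\pi2\sqrt{2/\pi}\,(2\pi)^{-1/2}\,\mathbb E\|\nabla\varphi\|$. ∎

The second is a waist inequality in the tradition of Gromov [4]. Versions for colorings of the cube and for maps to polyhedra appear in [1, 7, 8, 11]. We need a bound on neighborhoods with a constant independent of $d$, so we include a proof. It adapts the random cone idea behind Gromov's overlap theorem [5] and the Gaussian rotation just used. Write $U^r$ for the set of points of the ambient space at distance less than $r$ from $U$.

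**Lemma 8.** *Let $m\ge1$ and $0<r\le1$. Let $U_1,\dots,U_n$ be a relatively open cover of $\mathcal X$ in which no point belongs to more than $m+1$ sets. Then $\operatorname{vol}(U_i^r)\ge(r/(48m^2))^m$ for some $i$.*

*Proof.* Put $V_i:=\Gamma^{-1}(U_i)$, so that $\operatorname{vol}(U_i^r)\ge\gamma(V_i^r)$. Adding empty sets if necessary, assume $n\ge m+2$. Let $\Sigma\subset\mathbb R^{m+1}$ be the probability simplex. For $z_0,\dots,z_m\in\mathbb R^d$, define the curved simplex
$$C(z_0,\dots,z_m):=\Big\{\textstyle\sum_j\theta_jz_j/\|\theta\|:\theta\in\Sigma\Big\}.$$
Let $Z_0,\dots,Z_m\sim\gamma$ be independent, and let $h_i$ be the probability that $C(Z_0,\dots,Z_m)$ meets $V_i$.

*Step 1: some $h_i$ is at least $1/(m+1)!$.* Suppose not. Write $h_i(z_0,\dots,z_j)$ for the same probability with the first $j+1$ points fixed. By induction on $|I|$, we choose a point $z_I$ for every $I\subseteq\{1,\dots,n\}$ with $1\le|I|\le m+1$, so that
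$$Q(I):=\sum_{(i_0,\dots,i_j)}h_{i_0}\big(z_{\{i_0\}},z_{\{i_0,i_1\}},\dots,z_I\big)<\frac{|I|!}{(m+1)!},$$
where the sum runs over the orderings of $I$. To see that this is possible, draw $z_I$ from $\gamma$. The mean of $Q(I)$ is $h_i$ if $I=\{i\}$, and is $\sum_{i\in I}Q(I\setminus\{i\})$ otherwise. In both cases it is below the required bound.

When $|I|=m+1$, every term is zero or one and $Q(I)<1$. Hence, for all distinct $i_0,\dots,i_m$,
$$C\big(z_{\{i_0\}},z_{\{i_0,i_1\}},\dots,z_{\{i_0,\dots,i_m\}}\big)\cap V_{i_0}=\emptyset.\tag{6}$$

Now let $\rho_i(z):=\min\{1,\operatorname{dist}(z,\mathbb R^d\setminus V_i)\}$. With $I$ ranging over the same sets as above, define
$$\theta_I(z):=\Big(\min_{i\in I}\rho_i(z)-\max_{i\notin I}\rho_i(z)\Big)_+,\qquad \Psi(z):=\frac{\sum_I\theta_I(z)z_I}{\big(\sum_I\theta_I(z)^2\big)^{1/2}}.$$
Given $z$, order the indices so that $\rho_{i_0}(z)\ge\rho_{i_1}(z)\ge\cdots$. Then $z\in V_{i_0}$ and $\rho_{i_{m+1}}(z)=0$. Only the initial segments of this ordering can have $\theta_I(z)>0$, and their weights sum to $\rho_{i_0}(z)>0$.

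So $\Psi:\mathbb R^d\to\mathbb R^d$ is continuous and bounded, and $\Psi(z)$ lies in the curved simplex of (6). Thus $\Psi(z)\ne z$ for every $z$, which contradicts Brouwer's fixed point theorem on a large ball.

*Step 2: $h_i\le(24m/r)^m\gamma(V_i^r)$.* We may assume $V_i\neq\emptyset$. Put
$$\psi(z):=\big(1-\operatorname{dist}(z,V_i)/r\big)_+,\qquad Z(\theta):=\sum_j\theta_jZ_j/\|\theta\|,\qquad F(\theta):=\psi(Z(\theta)).$$
The random function $F$ is Lipschitz on $\Sigma$, and $\max F=1$ whenever the curved simplex meets $V_i$. For fixed $\theta$ we have $Z(\theta)\sim\gamma$, so $\mathbb EF(\theta)^{2m}\le\gamma(V_i^r)$, and $\psi$ is almost surely differentiable at $Z(\theta)$.

Take an orthonormal basis $u^1,\dots,u^m$ of $\theta^\perp$, and let $Y_l:=\sum_ju^l_jZ_j$. These are independent standard Gaussians, independent of $Z(\theta)$. By the chain rule,
$$\|\nabla F(\theta)\|^2\le\|\theta\|^{-2}\sum_{l=1}^m\langle\nabla\psi(Z(\theta)),Y_l\rangle^2.$$
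Here $\|\theta\|^{-2}\le m+1\le2m$, and $\|\nabla\psi\|\le r^{-1}\mathbf 1_{V_i^r}$ almost everywhere. The $m$th moment of a $\chi^2_m$ variable is $m(m+2)\cdots(3m-2)\le(2m)^m$. Consequently,
$$\mathbb E\|\nabla F(\theta)\|^{2m}\le(2m/r)^{2m}\gamma(V_i^r).$$

Let $\nu$ be the uniform probability measure on $\Sigma$. Fix the $Z_j$, a maximizer $\theta_*$ of $F$, and $0<\tau\le1$. Write $\theta^{(t)}:=\theta_*+t(\theta-\theta_*)$. Since $\Sigma$ has diameter $\sqrt2$, for $\nu$-almost every $\theta$ we have
$$F(\theta_*)\le F(\theta^{(\tau)})+\sqrt2\int_0^\tau\|\nabla F(\theta^{(t)})\|\,dt.$$
If $\theta\sim\nu$, then $\theta^{(t)}$ has density at most $t^{-m}$ with respect to $\nu$. Averaging and applying Jensen's inequality gives
$$\max F\le\tau^{-1/2}\|F\|_{L^{2m}(\nu)}+2\sqrt2\,\tau^{1/2}\|\nabla F\|_{L^{2m}(\nu)}.$$
Now take $L^{2m}$ norms over the $Z_j$, and choose $\tau=r/(6m)$. The two moment bounds yield
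$$h_i^{1/(2m)}\le\tau^{-1/2}\big(1+4\sqrt2\,m\tau/r\big)\,\gamma(V_i^r)^{1/(2m)}\le2\tau^{-1/2}\gamma(V_i^r)^{1/(2m)}.$$
This proves Step 2. Combining the two steps with $(m+1)!\le(2m)^m$ proves the lemma. ∎

We can now assemble the main result.

**Proof of Theorem 3.** *Statement 1, upper bound on $1-\alpha$.* If $s>k$, then $\lambda\ge L/(2\Delta)\ge9$ and the bound is trivial. Otherwise $\hat k\le2k$. Take any exact pair with an $L$-Lipschitz FDM, and average the error of $\sigma_y$ over a uniform $y$. Lemmas 6 and 7 give
$$1-\operatorname{acc}(\hat q)\le\frac1k\,\mathbb E\|\Phi(x)-\Phi(y)\|_1\le\frac{sK}{2k}=\frac{3\hat k}{2k}\lambda\le3\lambda.$$

*Statement 1, lower bound on $1-\alpha$.* Let $n:=\lfloor L/(18\kappa\Delta)\rfloor\ge1$. Choose $J:=\min\{\lfloor k/2\rfloor,sn\}$ disjoint pairs of actions, and assign at most $n$ pairs to each spare code. A pair can exchange codes in three steps:

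1. The first action moves to the spare code.
2. The second action takes the code just released.
3. The first action takes the second's old code.

Running the spare codes in parallel completes all exchanges within $3n$ steps. There is therefore a schedule of length $9n$ whose first $3n$ injections are the identity and whose last $3n$ have all $J$ pairs exchanged.

By Lemma 4 and (2), this schedule gives an exact pair with an $L$-Lipschitz FDM. Each of the $2J$ exchanged codes occurs with two different actions, each with joint probability at least $1/(3k)$. So every head has error at least
$$\frac{2J}{3k}\ge\min\Big\{\frac29,\frac{sL}{54\kappa\Delta k}\Big\}\ge\min\Big\{\frac29,\frac\lambda{54\kappa}\Big\}.$$

*Statement 2.* Substitute the value of $N_0$ in Lemma 5.

*Statement 3.* A constant head has accuracy $1/k$. For the other bound, fix an exact pair with an $L$-Lipschitz FDM. There is a finite open cover of $\mathcal X$, with each point in at most $m+1$ sets, such that $\Phi$ varies by less than $1/2$ in $\|\cdot\|_1$ on each set:

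- If $m=d$, take the open stars of the vertices of a fine triangulation of $\mathcal X$.
- If $m=s$, Lemma 6 places the image of $\Phi$ in the union of the $s$-dimensional faces of $[0,1]^{\hat k\times k}$. Triangulate this union finely and take the preimages of the open stars of its vertices.

Let $r:=\min\{1,1/(12\lambda)\}$, so that $sKr\le\hat k/4$. By Lemma 8, some member $U$ of the cover has $\operatorname{vol}(U^r)\ge(r/(48m^2))^m$. Fix $y\in U$ and consider any $x\in U^r$.

If $s\le k$, Lemma 6 gives $D(x,y)<sKr+\frac12\le\frac{k+1}2$. Since $D(x,y)$ is an integer, it is at most $k/2$. If $s>k$, then $Kr\le\hat k/(4s)<\frac12$. Every entry of $\Phi(x)-\Phi(y)$ then has absolute value below one, so $D(x,y)=0$.

In both cases, $\sigma_y$ is correct with probability at least $1/2$ at almost every $x\in U^r$. As $r\ge1/(12(1+\lambda))$, we conclude that
$$\operatorname{acc}(\hat q)\ge\frac12\operatorname{vol}(U^r)\ge\frac12\Big(\frac1{576\,m^2(1+\lambda)}\Big)^m.$$

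The order of $\alpha$ follows from statements 2 and 3, using $\alpha\le1$ in place of statement 2 when $\lambda\le1$. ∎
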